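# The Limits of Non-IID Robustness in Distributed Self-Supervised Learning for Every Pixelwise Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2026a) argue, for linear encoders and one family of client distributions, that masking makes distributed self-supervised learning more robust to non-IID data than noise augmentation does. They also argue that robustness grows with network connectivity. We determine how far guarantees of this kind can be extended. We allow $N$ arbitrary client distributions on $d$ pixels and an unrestricted model that predicts an image from an augmented view, and we measure the excess squared loss that a client suffers by using a shared model. For every lossy pixelwise augmentation and every learning algorithm, the worst-case excess is $\Omega(\min\{1,\ln N/\sqrt d\})$. Masking and Gaussian noise both attain this rate on every connected network. For every augmentation with finite alphabets, we then find the exact limit of the worst-case excess, as a formula involving a single pixel. The limit can be positive even when the views determine the data distribution. For cyclic color jitter on three colors, it is $1/8$ if the jitter uses a fair coin and $0$ for every other coin.

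## 1 Introduction

Distributed self-supervised learning (D-SSL) trains one model on unlabeled data held by many clients. Its designer makes two choices. The first is how to form views of an image: masked image modeling (MIM) hides pixels, whereas contrastive learning (CL) perturbs them. The second is how clients communicate: federated learning (FL) uses a server, whereas decentralized learning (DecL) uses a graph.

The main obstacle is that clients have different data distributions. Chen et al. (2026a) study how both choices affect sensitivity to these differences. In their linear model, they state sensitivity bounds of order $d^{-4/5}$ for MIM and $d^{-3/5}$ for CL with Gaussian noise. They attribute the gap to the views, since a mask preserves original pixels while an augmentation injects randomness. Their bounds also improve with the average connectivity of the graph. These are upper bounds for one data model. They do not show whether robustness comes from the views or from that model, or how much robustness is possible. This leads to our question:

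> ***How much robustness can a choice of views guarantee when the clients' data are arbitrary?***

We answer it by fixing the squared prediction loss, removing all restrictions on the model, and varying the augmentation. Our contributions are as follows.

1. We prove that no lossy pixelwise augmentation, architecture or algorithm has worst-case sensitivity below order $\min\{1,\ln N/\sqrt d\}$.
2. We match this bound for masking, Gaussian noise and all identifiable finite noise with full support. Choosing among these views, or among connected networks, changes the worst case by at most a constant factor.
3. We give an exact formula for the limiting sensitivity of every finite augmentation. This is our main result.
4. We use the formula to exhibit an identifiable augmentation under which no shared model serves even two clients well, in any dimension.

## 2 Related Work

**Distributed SSL.** Wang et al. (2023) analyze linear contrastive learning on the data model that Chen et al. (2026a) adopt. Chen et al. (2026b) extend the linear analysis to other masking policies. For general masked predictors, Cai and Shi (2026) study when mixture weights can be identified, and *Joint Coding from Masked Predictions* (2027) relates masked log loss to joint redundancy. Those two works ask what predictions reveal about a distribution. We ask when one predictor can serve several distributions, under general augmentations.

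**Combining Denoisers.** The closest question we know comes from universal denoising (Weissman et al., 2005), where an invertible channel suffices to compete with sliding-window denoisers. Viswanathan and Ordentlich (2009) prove regret lower bounds of order $d^{-1/2}$ in that setting, with discrete losses. Ordentlich (2013) asks whether two *arbitrary* denoisers can be replaced by one with vanishing excess loss on every input, and shows that they can for the binary symmetric channel. For squared loss, Corollary 4.6 decides this question for every finite memoryless channel. Invertibility is not sufficient.

**Information-Theoretic Tools.** The pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) controls posterior correlations by revealing a random number of coordinates. Its chain-rule argument already gives the masking case of Theorem 4.2, and our choice of scale in Appendix A.4 adapts its pigeonhole step. The other augmentations reveal no clean coordinates, so they need a different argument. Our lower bounds use random coding, soft covering (Han and Verdú, 1993) and Poisson codebooks, as in Li and El Gamal (2018). The $\sqrt d$ scale is that of channel dispersion (Polyanskiy et al., 2010). Lemma A.1 is modeled on the total-influence bound for monotone functions (O'Donnell, 2014). The flatness condition in Definition 4.4 appears as "reverse coarsening at random" in the work of van Ommen et al. (2016) on probability updating.

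## 3 Problem Setup

### 3.1 Views and Local Objectives

**Non-IID Client Data.** Pixels take values in a Borel set $\mathcal X\subseteq[0,1]$. Each of $N\ge2$ clients has an arbitrary distribution $P_i$ on $\mathcal X^d$. We use the normalized norm $\|v\|^2=d^{-1}\sum_jv_j^2$, so $[0,1]^d$ has diameter $1$.

**Augmentations.** A pixelwise augmentation is a Markov kernel $K$ from $\mathcal X$ to a standard Borel space $\mathcal Y$. Given an image $x$, its view $y$ has independent coordinates $y_j\sim K(\cdot\mid x_j)$. We write $\nu K$ for the output law when a pixel has law $\nu$. The augmentation is:

- *finite* if $\mathcal X$ and $\mathcal Y$ are finite;
- *lossy* if two distinct pixel values have output laws that are not mutually singular;
- *identifiable* if $\nu\mapsto\nu K$ is injective.

**Sensitivity.** A model is any measurable map $f:\mathcal Y^d\to\mathbb R^d$. Client $i$ has loss $\mathcal L_i(f)=\mathbb E_{P_i}\|f(y)-x\|^2$, which is minimized by $f_i(y)=\mathbb E_{P_i}[x\mid y]$. Its sensitivity under a shared model $f$ is

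$$s_i(f)=\mathcal L_i(f)-\mathcal L_i(f_i)=\mathbb E_{P_i}\|f(y)-f_i(y)\|^2.$$

The best guarantee available to any algorithm, even one that knows every client distribution, is

$$S_K(d,N)=\sup_{P_1,\dots,P_N}\ \inf_f\ \max_i s_i(f).$$

**Relation to MIM and CL.** This formulation compares the three pairs of views in Chen et al. (2026a) under one loss. For MIM, $K$ replaces a pixel by a mask token with probability $p$, and predicting the masked part is equivalent to predicting $x$. For their CL views, the input is $x+\xi$ with Gaussian $\xi$, and the target is $x+\xi'$ or $Hx$. The first target adds a constant to the loss. The second is equivalent to $x$ when $H$ is orthogonal, as for an image flip.

Their measure of sensitivity uses the row space of a linear encoder, which has no meaning for general models. The quantity $s_i$ is our replacement for it. Our theorems therefore limit extensions of their conclusions, and do not evaluate their measure on their data model.

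### 3.2 Distributed Training

Let the clients form a connected graph, and let $A_i$ contain client $i$ and its neighbors. For a shared model, both global objectives of Chen et al. (2026a) have the form $\sum_iw_i\mathcal L_i(f)$, with

$$w_i^{\rm Fed}=\frac1N,\qquad w_i^{\rm Dec}=\frac1N\sum_{l\in A_i}\frac1{|A_l|}.$$

For any probability vector $w$, draw a client $I\sim w$ and an image $x\sim P_I$. The weighted objective is minimized by $f_w(y)=\mathbb E[x\mid y]$. Write $\operatorname{Err}(P)$ for the minimum loss under $P$. Orthogonality of conditional expectations gives

$$
\begin{aligned}
\Gamma(P,w):=\min_f\sum_iw_is_i(f)
&=\operatorname{Err}\Big(\sum_iw_iP_i\Big)-\sum_iw_i\operatorname{Err}(P_i)\\
&=\mathbb E\big\|\mathbb E[x\mid y,I]-\mathbb E[x\mid y]\big\|^2.
\end{aligned}\tag{1}
$$

A maximum is at least an average, so

$$S_K(d,N)\ge\sup_{P,w}\Gamma(P,w).\tag{2}$$

For finite $K$, equality holds by the minimax theorem. Indeed, we may restrict to the compact convex set of $[0,1]^d$-valued models, on which each $s_i$ is continuous and convex.

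## 4 Theoretical Insights

Constants with subscript $K$ depend only on the augmentation. Appendix A contains the proofs.

### 4.1 A Lower Bound for Every Augmentation

**Theorem 4.1 (Universal Lower Bound).** *For every lossy $K$, there is $c_K>0$ such that, for all $d\ge1$ and $N\ge2$,*

$$S_K(d,N)\ge c_K\min\Big\{1,\frac{\ln N}{\sqrt d}\Big\}.$$

In the construction, each client draws its images from a random list. A model can recover an image when the view carries enough information to find it in the list. Pooling $N$ lists raises the required information by $\ln N$. The information in a view fluctuates by only $O(\sqrt d)$, so some list size makes pooling decisive with probability at least of order $\min\{1,\ln N/\sqrt d\}$. In particular, neither $d^{-4/5}$ nor $d^{-3/5}$ is attainable as a distribution-free rate.

### 4.2 Masking and Noise Are Both Optimal on Every Network

**Theorem 4.2 (Matching Upper Bound).** *Let $K$ be one of the following:*

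1. *masking with ratio $p\in(0,1)$;*
2. *additive Gaussian noise with variance $\sigma^2>0$;*
3. *a finite identifiable augmentation whose transition probabilities are all positive.*

*For all client distributions and every client with $0<w_i\le1/2$,*

$$s_i(f_w)\le C_K\frac{\ln(1/w_i)}{\sqrt d}.$$

This bound assumes no similarity between clients. The network enters only through the logarithm of a weight.

**Corollary 4.3.** *Let $K$ be as in Theorem 4.2, with at least two pixel values. For FL, and for DecL on every connected graph,*

$$\sup_{P_1,\dots,P_N}\max_is_i(f_w)=\Theta_K\Big(\min\Big\{1,\frac{\ln N}{\sqrt d}\Big\}\Big).$$

*The constants do not depend on the graph.*

Masked prediction is thus robust on arbitrary data, but Gaussian views have the same guarantee up to a constant. Preserving original pixels brings no polynomial advantage. Adding edges also improves the worst case of the global objective by at most a constant factor.

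### 4.3 The Exact Limit for Every Finite Augmentation

Theorem 4.2 might suggest that every identifiable augmentation is robust. The correct condition concerns side information about one pixel.

**Definition 4.4 (Flat Label).** Let $K$ be finite. A *labeled pixel* is a pair $(U,X)$, where $U$ is finite-valued and $X\in\mathcal X$. Draw $Y\sim K(\cdot\mid X)$, independently of $U$ given $X$. The *gain* of the label is

$$G(U,X)=\mathbb E\big(\mathbb E[X\mid Y,U]-\mathbb E[X\mid Y]\big)^2.$$

The label is *flat* if there are numbers $c_u>0$ such that

$$\Pr(U=u\mid Y=y)\in\{0,c_u\}$$

for all $u$ and all $y$ of positive probability. Let $G_K$ be the supremum of the gain over all labeled pixels with a flat label.

A view can rule out a value of a flat label, but all views that leave the value possible give it the same probability.

**Theorem 4.5 (Exact Limit).** *Let $K$ be finite.*

1. *For all $d\ge1$ and $N\ge2$,*
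$$S_K(d,N)\ge\max\Big\{\frac15,\ 1-\sqrt{2/N}\Big\}\,G_K.$$
2. *If $d\to\infty$ and $\ln N\le d^{o(1)}$, then $S_K(d,N)\le G_K+o(1)$.*

*Consequently, if $d,N\to\infty$ with $\ln N\le d^{o(1)}$, then*

$$S_K(d,N)\longrightarrow G_K.$$

This regime includes the scaling $N=\Theta(d^{1/20})$ of Chen et al. (2026a). The information that a view carries about a flat label does not depend on the augmentation's random choices. Data can therefore be placed at a decoding threshold for a constant fraction of views. Part 2 shows that this is the only obstruction, however the pixels depend on each other.

The theorem also determines when arbitrary locally trained models can be merged. Write $\mathcal L_x(f)$ for the expected loss on a fixed image $x$.

**Corollary 4.6.** *For finite $K$,*

$$\sup_{g_1,\dots,g_N}\ \inf_f\ \max_x\Big[\mathcal L_x(f)-\min_i\mathcal L_x(g_i)\Big]=S_K(d,N).$$

*Hence, for fixed $N\ge2$, every $N$ models can be merged with excess loss $o(1)$ on every image if and only if $G_K=0$.*

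## 5 Color Jitter: A Case Study in Losing Robustness

Consider three colors on a circle, indexed by $\mathbb Z_3$ and stored as the values $0,\frac12,1$. The augmentation $K_\theta$ moves each pixel to the next color with probability $\theta\in(0,1)$, and otherwise leaves it unchanged. Its matrix has determinant $(1-\theta)^3+\theta^3>0$, so it is always identifiable.

**Theorem 4.5 gives the following complete answer for this family.**

**Theorem 5.1.** *We have $G_{K_{1/2}}=1/8$, and $G_{K_\theta}=0$ for every $\theta\ne1/2$. If $K_{1/2}$ is followed by masking with any ratio $p\in(0,1)$, the resulting augmentation has $G_K=0$.*

Under fair jitter, $S_K(d,2)\ge1/40$ in every dimension, and the sensitivity tends to $1/8$ in the regime of Theorem 4.5. Any fixed bias of the coin makes the limit zero. So does any fixed amount of subsequent masking, although this adds randomness and destroys information. Robustness is therefore not monotone in how much of the original image a view preserves.

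## 6 Conclusion

We determined the optimal distribution-free rate for predicting images from pixelwise views, and the exact limiting sensitivity of every finite augmentation. Masking and Gaussian noise are optimal up to constants on every connected network. A finite augmentation fails to be robust precisely when it admits a flat label with positive gain.

These are worst-case results about population objectives. They do not address training dynamics, learned target encoders, or augmentations that share randomness across pixels. The rate of convergence for a general finite augmentation with $G_K=0$, including biased jitter, remains open.

## A Appendix: Full Proofs

### A.1 Proof of the Universal Lower Bound

We prove Theorem 4.1 by locating the decoding threshold of a random list and then crossing it in steps of a factor $N$.

**Reference distribution.** Choose two pixel values whose output laws are not mutually singular, and let the coordinates of $x$ be independent and uniform on them. Set

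$$m(y)=\mathbb E[x\mid y],\qquad g=\mathbb E\|x-m(y)\|^2,\qquad L(x,y)=2^d\Pr(x\mid y).$$

The number $g$ is positive and independent of $d$. The function $L(x,\cdot)$ is the density of the view of $x$ relative to the marginal law of $y$.

The variable $\ln L$ is a sum of $d$ independent terms. Each has variance at most $2$, because $t\ln^2t\le4/e^2$ on $[0,1]$. Put $\delta=g/10$, $a=\mathbb E\ln L$ and $h=\sqrt{2d/\delta}$. Chebyshev's inequality gives

$$\Pr(|\ln L-a|>h)\le\delta.\tag{3}$$

Draw $x^1,\dots,x^M$ independently from the reference distribution. Let $R(M)$ be the expected minimum loss for the uniform distribution on this list. With $L_k=L(x^k,y)$, the optimal prediction is $\hat x=\sum_kL_kx^k/\sum_kL_k$.

**For short lists.** By symmetry, we may assume that $y$ is a view of $x^1$. Then

$$\|\hat x-x^1\|^2\le\|\hat x-x^1\|\le\min\Big\{1,\sum_{k\ge2}L_k/L_1\Big\}.$$

For $k\ge2$, we have $\mathbb E[L_k\mid x^1,y]=1$. Jensen's inequality and (3) yield

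$$R(M)\le\delta+(M-1)e^{h-a}.\tag{4}$$

**For long lists.** Let $y$ be a view of a uniformly chosen member of the list. This member and its view have the reference law, so orthogonality gives $g-R(M)=\mathbb E\|\hat x-m(y)\|^2$.

Let $\mathbb E_0$ denote expectation when the list and $y$ are independent. Their actual joint law has density $M^{-1}\sum_kL_k$ relative to this one. Bounding the squared norm by the norm, we obtain

$$g-R(M)\le\mathbb E_0\Big\|\frac1M\sum_kL_k\big(x^k-m(y)\big)\Big\|.$$

Under $\mathbb E_0$, the summands are independent and centered given $y$. Split each according to whether $L_k\le e^{a+h}$, and center both parts conditionally on $y$. The average of the first parts has second moment at most $e^{a+h}/M$, since $\mathbb E_0L_k=1$. The average of the second parts has expected norm at most $2\,\mathbb E_0[L_1\mathbf 1\{L_1>e^{a+h}\}]\le2\delta$, by (3). Thus

$$R(M)\ge g-2\delta-\sqrt{e^{a+h}/M}.\tag{5}$$

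**Splitting a list among clients.** Set

$$M_0=\lceil\delta e^{a-h}\rceil,\qquad n=\Big\lceil\frac{2h+3\ln(1/\delta)}{\ln N}\Big\rceil.$$

Equations (4) and (5) give $R(M_0)\le2\delta$ and $R(N^nM_0)\ge g-3\delta$. Therefore some $M=N^kM_0$ with $0\le k<n$ satisfies $R(NM)-R(M)\ge g/(2n)$.

Give each client an independent list of this size. By (1), the expectation of $\Gamma$ under uniform weights is $R(NM)-R(M)$. Equation (2) gives $S_K(d,N)\ge g/(2n)$. Finally, $n\le1+C_K\sqrt d/\ln N$. $\square$

### A.2 Proof of the Matching Upper Bound

Fix a client. Let $P$ and $\bar P$ be the joint laws of $(x,y)$ for this client and for the mixture. Put $\Lambda=\ln(1/w_i)\ge\ln2$. Since $\bar P\ge w_iP$, the likelihood ratio $\rho(y)$ of the view under $P$ relative to $\bar P$ is at most $e^\Lambda$.

**Lemma A.1.** *Suppose that there are $\kappa,t_0>0$ such that a function $b(x_j,y_j)$ satisfies, for every pixel value,*

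$$\mathbb E[b\mid x_j]=0,\qquad\mathbb E[b^2\mid x_j]\le\kappa,\qquad\ln\mathbb E[e^{tb}\mid x_j]\le\kappa t^2\quad(0\le t\le t_0).$$

*Let $B=\sum_jb(x_j,y_j)$. Then*

$$\Psi:=\mathbb E_{\bar P}[B\rho]-\mathbb E_P[B\ln\rho]\le C_{\kappa,t_0}\,\Lambda\sqrt d.$$

*Proof.* For $u\ge0$, we have $P(\ln\rho<-u)\le e^{-u}$. Hence $\mathbb E_P\ln^2\rho\le\Lambda^2+2$. The terms of $B$ are independent and centered given $x$, so Cauchy–Schwarz gives

$$|\mathbb E_P[B\ln\rho]|\le\sqrt{\kappa d(\Lambda^2+2)}.$$

The measure $\rho\bar P$ is a probability measure bounded by $e^\Lambda\bar P$. By Jensen's inequality,

$$t\,\mathbb E_{\bar P}[B\rho]\le\ln\mathbb E_{\bar P}[\rho e^{tB}]\le\Lambda+\kappa dt^2.$$

Take $t=t_0/\sqrt d$ and add the two bounds. $\square$

**Proof of Theorem 4.2.** In each case, we choose $b$ so that $d\,s_i(f_w)\le C_K\Psi$.

**For masking and finite noise.** There is an output $*$ with $K(*\mid x_j)\ge\beta>0$ for all pixel values. Take

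$$b(x_j,y_j)=\frac{\mathbf 1\{y_j=*\}}{K(*\mid x_j)}-1.$$

This function is bounded and centered, so Lemma A.1 applies. For integrable $\phi$, it satisfies

$$\mathbb E[b(x_j,y_j)\phi(y)\mid x,y_{-j}]=\phi(*,y_{-j})-\mathbb E[\phi(y)\mid x,y_{-j}].\tag{6}$$

Let $\nu_j$ and $\mu_j$ be the conditional laws of $x_j$ given $y_{-j}$ under $P$ and $\bar P$. Factor $\rho(y)=\rho_{-j}(y_{-j})\,r_j(y_j)$, where $r_j$ is the density of $\nu_jK$ relative to $\mu_jK$. Applying (6) to $\rho$ and to $\ln\rho$ gives

$$
\begin{aligned}
\mathbb E_{\bar P}[b(x_j,y_j)\rho]&=\mathbb E_P[r_j(*)-1],\\
\mathbb E_P[b(x_j,y_j)\ln\rho]&=\mathbb E_P\big[\ln r_j(*)-\mathrm{KL}(\nu_jK\,\|\,\mu_jK)\big].
\end{aligned}
$$

Since $r-1-\ln r\ge0$, it follows that

$$\Psi\ge\sum_j\mathbb E_P\,\mathrm{KL}(\nu_jK\,\|\,\mu_jK).$$

Let $m_\nu$ be the posterior mean of one pixel under prior $\nu$. The $j$th coordinates of $f_i$ and $f_w$ are $m_{\nu_j}(y_j)$ and $m_{\mu_j}(y_j)$. It therefore suffices to show that

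$$\int(m_\nu-m_\mu)^2\,\mathrm d(\nu K)\le C_K\,\mathrm{KL}(\nu K\,\|\,\mu K).\tag{7}$$

We use Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$. For masking, the left side of (7) is at most $p\,\mathrm{TV}(\nu,\mu)^2$, while $\mathrm{KL}(\nu K\|\mu K)=(1-p)\,\mathrm{KL}(\nu\|\mu)$. For finite noise, the denominators in Bayes' formula are bounded below, so $m_\nu$ is uniformly Lipschitz in $\nu$. Identifiability in finite dimension gives $\mathrm{TV}(\nu,\mu)\le C_K\mathrm{TV}(\nu K,\mu K)$. This proves (7) in both cases.

**For Gaussian noise.** Take $b=(y_j-x_j)^2/\sigma^2-1$, which satisfies Lemma A.1 with $\kappa=2$ and $t_0=1/4$. Let $q$ and $\bar q$ be the densities of $y$ under $P$ and $\bar P$. Differentiating the Gaussian kernel gives

$$f_i-f_w=\sigma^2\nabla\ln\rho,\qquad\sigma^2\Delta q=q\,\mathbb E_P[B\mid y],\qquad\sigma^2\Delta\bar q=\bar q\,\mathbb E_{\bar P}[B\mid y].$$

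Both $\rho$ and $\nabla\ln\rho$ are bounded, and the densities and their derivatives have Gaussian tails. We may therefore integrate by parts:

$$
\begin{aligned}
\Psi&=\sigma^2\int\big(\rho\,\Delta\bar q-\ln\rho\;\Delta q\big)\\
&=\sigma^2\int q\,\nabla\ln\rho\cdot(\nabla\ln q-\nabla\ln\bar q)
=\frac{d\,s_i(f_w)}{\sigma^2}.\qquad\square
\end{aligned}
$$

**Proof of Corollary 4.3.** Let $k=|A_i|$. The sum defining $Nw_i^{\rm Dec}$ has $k$ terms. Each lies in $[1/N,1/2]$, and one equals $1/k$. Thus

$$N^{-1/2}\le\max\{1/k,\ k/N\}\le Nw_i^{\rm Dec}\le N/2.$$

So $\ln2\le\ln(1/w_i)\le\frac32\ln N$, and the same holds for FL. Combine Theorems 4.1 and 4.2 with the bound $s_i(f_w)\le1$. $\square$

### A.3 Proof of the Exact Limit: Lower Bound

We prove part 1 of Theorem 4.5. Fix a flat label with gain $G$, and let $(u,x,y)$ consist of $d$ independent copies of $(U,X,Y)$. With $c(u)=\prod_jc_{u_j}$, flatness gives $\Pr(u\mid y)\in\{0,c(u)\}$.

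**Random clients.** Fix $\lambda>0$. For each client $i$ and label sequence $u$, draw an independent Poisson variable $n_i(u)$ with mean $\lambda c(u)$. Define the finite measure

$$Q_i(x)=\frac1\lambda\sum_un_i(u)\frac{\Pr(u,x)}{c(u)}.$$

Its total mass $Z_i$ has expectation $1$. We extend $\operatorname{Err}$ to finite measures by homogeneity. After applying the augmentation, flatness gives

$$Q_i(x,y)=\frac{\Pr(y)}\lambda\sum_{u:\,\Pr(u\mid y)>0}n_i(u)\Pr(x\mid u,y).\tag{8}$$

For fixed $y$, each multiplicity in (8) has mean $\lambda\Pr(u\mid y)$. The sum therefore runs over a Poisson$(\lambda)$ number of independent draws from $\Pr(\cdot\mid y)$.

**Expected loss.** Write $m(u,y)=\mathbb E[x\mid u,y]$, and set

$$e(y)=\mathbb E\big[\|x-m(u,y)\|^2\mid y\big],\qquad g(y)=\mathbb E\big[\|m(u,y)-\mathbb E[x\mid y]\|^2\mid y\big].$$

Independence of the coordinates gives $\mathbb Eg(y)=G$. If (8) contains $n\ge1$ draws, the best prediction at $y$ is the average of their conditional means. By the formula for a sample variance, the expected contribution to the loss is

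$$\frac{\Pr(y)}\lambda\big[n\,e(y)+(n-1)g(y)\big].$$

The contribution is zero if $n=0$. Since $\mathbb E(n-1)_+=\lambda-1+e^{-\lambda}$,

$$\mathbb E\operatorname{Err}(Q_i)=\mathbb Ee(y)+G\,(1-\psi(\lambda)),\qquad\psi(\lambda)=\frac{1-e^{-\lambda}}\lambda.\tag{9}$$

**Pooling.** The measure $N^{-1}\sum_iQ_i$ is the same construction with parameter $N\lambda$. Set $P_i=Q_i/Z_i$ and $w_i=Z_i/\sum_lZ_l$, choosing $P_i$ arbitrarily when $Z_i=0$. Equations (1) and (2) give

$$\operatorname{Err}\Big(\frac1N\sum_iQ_i\Big)-\frac1N\sum_i\operatorname{Err}(Q_i)\le\Big(\frac1N\sum_iZ_i\Big)S_K(d,N).$$

This inequality also holds when all masses vanish. Taking expectations and using (9),

$$S_K(d,N)\ge G\,\big(\psi(\lambda)-\psi(N\lambda)\big).$$

As $\psi$ decreases, the last factor is at least $\psi(\lambda)-\psi(2\lambda)=(1-e^{-\lambda})^2/(2\lambda)$, which exceeds $1/5$ at $\lambda=5/4$. It is also at least $1-\lambda/2-1/(N\lambda)$, which equals $1-\sqrt{2/N}$ at $\lambda=\sqrt{2/N}$. Taking the supremum over flat labels completes the proof. $\square$

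### A.4 Proof of the Exact Limit: Upper Bound

We prove part 2 of Theorem 4.5 by extracting nearly flat labels from an arbitrary instance. For a labeled pixel, let $Y$ and $Y'$ be conditionally independent views of $X$, and define

$$V(U,X)=\mathbb E\,\big|\ln\Pr(U\mid Y)-\ln\Pr(U\mid Y')\big|.$$

Here $\Pr(U\mid Y)$ is the posterior probability of the realized label.

**Lemma A.2.** *For every $\varepsilon>0$, there is $\delta>0$ such that $V(U,X)\le\delta$ implies $G(U,X)\le G_K+\varepsilon$, whatever the number of label values.*

*Proof.* Let $\mu$ be the law of $X$, and let $\nu_u$ be its law given $U=u$. Bayes' formula reads

$$\Pr(u\mid y)=\Pr(u)\frac{\nu_uK(y)}{\mu K(y)}.$$

For fixed $\mu$, both $G$ and $V$ are thus averages over $u$ of functions of $\nu_u$. Also, $\mu$ is the average of $\nu_u$. By Carathéodory's theorem, we can reweight the label to use at most $|\mathcal X|+2$ values while preserving $\mu$, $G$ and $V$.

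If the lemma fails, there is therefore a convergent sequence of joint laws on a fixed finite set with $V\to0$ and $G>G_K+\varepsilon$. The gain is continuous, since each of its terms is $\Pr(u,y)$ times a bounded factor that is continuous where $\Pr(u,y)>0$. The function $V$ is lower semicontinuous, since each of its terms is nonnegative, vanishes when its probability weight is zero, and is continuous elsewhere. The limit consequently has $V=0$ and $G\ge G_K+\varepsilon$.

For this limit, $C=\Pr(U\mid Y)$ is almost surely a function of $(U,X)$. Hence $\tilde U=(U,C)$ is a valid label. It is also a function of $(U,Y)$, so it has the same gain as $U$. Moreover,

$$\Pr\big(\tilde U=(u,c)\mid Y=y\big)=c\,\mathbf 1\{\Pr(u\mid y)=c\}.$$

Thus $\tilde U$ is flat, contradicting the definition of $G_K$. $\square$

Now fix any clients and weights. Since equality holds in (2), it suffices to bound $\Gamma(P,w)$. All estimates below are uniform over the instance.

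For $T\subseteq[d]$, put $U_T=(I,x_T)$. For $j\notin T$, let $z_{T,j}$ be the view outside $T\cup\{j\}$, and set

$$\ell_{T,j}=\ln\frac{\Pr(y_j\mid z_{T,j},U_T)}{\Pr(y_j\mid z_{T,j})}.$$

Let $D(M)$ be the average of $\mathbb E\ell_{T,j}$ over $|T|=M$ and $j\notin T$. It is an average of conditional mutual informations, so $0\le D(M)\le\ln|\mathcal Y|$.

**Step 1: Comparing two scales.** Suppose that $T\subseteq T'$ and $j\notin T'$. Given $x_{T'}$, the views on $T'\setminus T$ provide no further information about the other variables. Therefore

$$\ell_{T',j}-\ell_{T,j}
=\ln\frac{\Pr(y_j\mid z_{T,j},U_{T'})}{\Pr(y_j\mid z_{T,j},U_T)}
+\ln\frac{\Pr(y_j\mid z_{T,j})}{\Pr(y_j\mid z_{T',j})}.$$

In each term $\zeta$ on the right, the numerator conditions on more than the denominator. This implies $\mathbb Ee^{-\zeta}\le1$. With $\zeta_-=\max\{-\zeta,0\}$, the inequality $e^{-\zeta}-1+\zeta\ge\zeta_-^2/2$ then gives

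$$\mathbb E\zeta\ge\tfrac12\mathbb E\zeta_-^2\ge0,\qquad\mathbb E|\zeta|\le\mathbb E\zeta+2\sqrt{2\,\mathbb E\zeta}.$$

It follows that $D$ is nondecreasing. Average over uniformly chosen $T\subseteq T'$ of sizes $M\le M'$ and over $j\notin T'$. By concavity of the square root,

$$\mathbb E|\ell_{T',j}-\ell_{T,j}|\le\eta+4\sqrt\eta,\qquad\eta=D(M')-D(M).\tag{10}$$

**Step 2: Choosing a stable scale.** Let $M_0=\lceil\ln N+\ln d\rceil$ and $M_{k+1}=M_k^3$. Since $M_0=d^{o(1)}$, the largest $n$ with $M_n\le d-1$ tends to infinity. Some $M=M_k$ with $k<n$ satisfies

$$D(M^3)-D(M)\le\frac{\ln|\mathcal Y|}n=o(1).$$

Choose uniformly random disjoint sets $T,J\subseteq[d]$ with $|T|=M$ and $|J|=M^3-M+1$. Choose $j$ uniformly in $J$, and put $T'=(T\cup J)\setminus\{j\}$. Then $|T'|=M^3$, and (10) gives

$$\mathbb E|\ell_{T',j}-\ell_{T,j}|=o(1).\tag{11}$$

**Step 3: Showing near-flatness.** Fix $T$ and $J$ for the moment, and let

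$$F=\ln\Pr(U_T\mid y_{[d]\setminus T}).$$

The variable $U_T$ takes at most $e^a$ values, where $a=\ln N+M\ln|\mathcal X|=O_K(M)$. Hence $\Pr(F<-a-t)\le e^{-t}$ for $t\ge0$. As $F\le0$, this gives $\mathbb EF^2=O_K(M^2)$.

Let $\mathcal F$ be generated by $I$, the entire image $x$, and the view outside $T\cup J$. The coordinates of $y_J$ are independent given $\mathcal F$. Thus the variables

$$h_j=\mathbb E[F\mid\mathcal F,y_j]-\mathbb E[F\mid\mathcal F],\qquad j\in J,$$

are projections of $F$ onto orthogonal subspaces. Bessel's inequality gives

$$\frac1{|J|}\sum_{j\in J}\mathbb Eh_j^2\le\frac{\mathbb EF^2}{|J|}=O_K(1/M).\tag{12}$$

Draw a fresh view $\tilde y_j$ of $x_j$. A tilde on any function will mean that $y_j$ is replaced by $\tilde y_j$. Define

$$W=\ell_{T,j}-\tilde\ell_{T,j},\qquad W_0=\ell_{T',j}-\tilde\ell_{T',j}.$$

Bayes' formula gives $F=\ln\Pr(U_T\mid z_{T,j})+\ell_{T,j}$. So $W=F-\tilde F$, and

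$$\mathbb E[W\mid\mathcal F,y_j,\tilde y_j]=h_j-\tilde h_j.$$

The variable $W_0$ is measurable with respect to $(\mathcal F,y_j,\tilde y_j)$. Conditional expectation contracts $L^1$, so

$$\mathbb E|W|\le\mathbb E|h_j-\tilde h_j|+2\,\mathbb E|W-W_0|.$$

Now average over $T$, $J$ and $j$. The first term is $O_K(M^{-1/2})$ by (12), and $M\ge\ln d$. The second is $o(1)$ by (11), since resampling $y_j$ preserves the joint law. We conclude that

$$\mathbb E|F-\tilde F|=o(1).\tag{13}$$

**Step 4: Reducing to one pixel.** Conditionally on $(T,j,z_{T,j})$, the pair $(U_T,x_j)$ is a labeled pixel with view $y_j$. Let $G$ and $V$ be its two functionals. Equation (13) says that $\mathbb EV=o(1)$. Since $G\le1$, Lemma A.2 and Markov's inequality give $\mathbb EG\le G_K+o(1)$.

Given $U_T$, the view $y_T$ provides no further information about $x_j$. Therefore

$$\mathbb EG=\mathbb E\big(\mathbb E[x_j\mid y,U_T]-\mathbb E[x_j\mid y_{[d]\setminus T}]\big)^2.$$

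For fixed $T$, we have the inclusions

$$\sigma(y_{[d]\setminus T})\subseteq\sigma(y)\subseteq\sigma(y,I)\subseteq\sigma(y,U_T).$$

Martingale increments are orthogonal, and $j$ is uniform on $[d]$. Hence (1) gives

$$\mathbb EG\ge\mathbb E\big(\mathbb E[x_j\mid y,I]-\mathbb E[x_j\mid y]\big)^2=\Gamma(P,w).$$

This proves $S_K(d,N)\le G_K+o(1)$. $\square$

### A.5 Proofs for Model Merging and Color Jitter

**Proof of Corollary 4.6.** Take $g_i=f_i$. Averaging over $x\sim P_i$ shows that a model with excess loss at most $r$ on every image has $s_i(f)\le r$. Thus the left side is at least $S_K(d,N)$.

Conversely, fix $g_1,\dots,g_N$. By the minimax theorem, it suffices to bound the smallest expected excess under each prior on $x$. Let $I(x)$ minimize $\mathcal L_x(g_i)$, and regard the conditional laws given $I$ as clients. Then

$$\mathbb E\min_i\mathcal L_x(g_i)=\mathbb E\|g_I(y)-x\|^2\ge\mathbb E\|\mathbb E[x\mid y,I]-x\|^2.$$

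By (1) and (2), the model $\mathbb E[x\mid y]$ has expected excess at most $S_K(d,N)$. The last assertion of the corollary follows from Theorem 4.5. $\square$

**Proof of Theorem 5.1.** We discard label values of probability zero. For an identifiable augmentation, a label independent of $Y$ is also independent of $X$, and so has zero gain.

**For jitter.** Consider a flat label. If $X$ is constant, the gain is zero. Otherwise, the law $q$ of $Y$ has full support. By flatness, the law of $Y$ given $U=u$ is $q$ conditioned on a set $B_u$. Either $u$ determines a color $k$ and $B_u=\{k,k+1\}$, or $B_u=\mathbb Z_3$.

Let $b_k$ be the sum of $c_u$ over the values that determine color $k$. Posterior probabilities sum to one, so $b_k+b_{k-1}$ does not depend on $k$. Hence $b_0=b_1=b_2$. If these numbers vanish, then $U$ is independent of $Y$ and the gain is zero. If they are positive, then

$$\frac{q(k+1)}{q(k)}=\frac\theta{1-\theta}\qquad\text{for all }k\in\mathbb Z_3.$$

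Multiplying the three identities forces $\theta=1/2$. Then $q$ is uniform, and identifiability makes $X$ uniform. The gain is at most

$$\mathbb E\operatorname{Var}(X\mid Y)=\frac13\Big(\frac1{16}+\frac1{16}+\frac14\Big)=\frac18.$$

For $\theta=1/2$ and uniform $X$, the label $U=X$ is flat with $c_u=1/2$ and attains this value.

**For jitter followed by masking.** The combined augmentation is still identifiable. The mask token is compatible with every label value, so a flat label satisfies $\sum_uc_u=1$. No view of positive probability can then rule out a value. Thus $U$ is independent of $Y$, and its gain is zero. $\square$
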